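\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}

\title{Near-Optimal Stochastic AUC Maximization with\\ Non-Smooth Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Polyak-\L{}ojasiewicz (PL) condition with parameter $\mu$, Liu, Yuan, Ying and Yang showed that the square surrogate of AUC can be minimized to accuracy $\epsilon$ with $\widetilde O(\mu^{-2}\epsilon^{-1})$ stochastic gradients. Variance reduction later gave $\widetilde O(\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2})$, but only for stochastic gradients that are Lipschitz in mean square. ReLU networks violate this condition: in general their gradients are no better than H\"older-$\frac12$ in mean square. We show that exponent $\frac12$ is enough for the faster rate, and that no smaller exponent is. More precisely, we give a multilevel algorithm and a lower bound for every H\"older exponent $\nu\in[0,1]$. They match up to a constant for $\nu\ne\frac12$ and up to a logarithmic factor for $\nu=\frac12$. The guarantee holds with high probability and needs the PL condition only near the initial point.
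\end{abstract}

\section{Introduction}

When one class is rare, a classifier is better judged by how it ranks examples than by its error rate. The area under the ROC curve (AUC) measures this ranking. \citet{liu20} studied the stochastic maximization of AUC with a deep network as the scoring function. Their main theorem concerns an $L$-smooth, $\mu$-PL objective with stochastic gradients bounded by $G$. It states that their algorithm, PPD-SG, reaches accuracy $\epsilon$ in $\widetilde O(LG^2/(\mu^2\epsilon))$ iterations.

Since $\mu$ is small in deep learning, later work concentrated on the factor $\mu^{-2}$. The best known rate is $\widetilde O(\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2})$ \citep{qi21,li21,guo23}. It requires the gradient of a single example to be Lipschitz in the weights, at least in mean square. This fails for ReLU networks, including the residual network used in the experiments of \citet{liu20}. A step of length $s$ switches a unit on a fraction of order $s$ of the data, so the mean-square change of the gradient is of order $s$ and not $s^2$. On the other hand, if only the objective is smooth, then $\mu^{-2}\epsilon^{-1}$ is optimal for general stochastic gradient oracles \citep{masiha26,ou26}. We therefore ask:

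\textbf{How much regularity of the network does the faster rate need, and do ReLU networks have it?}

We measure regularity by the exponent $\nu\in[0,1]$ with which the stochastic gradient is H\"older continuous in mean square. Bounded gradients give $\nu=0$, and smooth networks give $\nu=1$. Our contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We give an algorithm, Multilevel Pairwise Stochastic Gradient (MP-SG), that attains the rate known for $\nu=1$ whenever $\nu\ge\frac12$, with a squared logarithm at the endpoint. It improves on PPD-SG by a polynomial factor for every $\nu>0$. We prove that ReLU networks of any depth have $\nu=\frac12$ if their pre-activations do not concentrate at zero.
\item We prove a lower bound for every $\nu$, against randomized algorithms that see function values and may reuse examples. It matches the upper bound for $\nu\ne\frac12$. At $\nu=\frac12$ it shows that a logarithmic loss is unavoidable, though it does not determine the power of the logarithm.
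\item We use the PL condition only on a bounded part of a sublevel set. Some localization is needed, because a global PL condition together with bounded scores forces the objective to be constant.
\end{itemize}
The same estimator finds a point with gradient norm $\gamma$ in $\widetilde O(\gamma^{-3})$ evaluations for all $\nu\ge\frac12$, with no PL condition. As far as we know, this rate was previously available only for $\nu=1$. The paper is theoretical and reports no experiments.

\begin{table}[t]
\centering\small
\caption{Gradient evaluations needed for objective gap $\epsilon$, omitting logarithms and other parameters.}
\label{tab}
\begin{tabular}{llll}
\toprule
Result & Exponent & Complexity & Covers $\nu=\frac12$\\
\midrule
\citet{liu20} & $\nu=0$ & $\mu^{-2}\epsilon^{-1}$ & yes\\
\citet{qi21,li21,guo23} & $\nu=1$ & $\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2}$ & no\\
Theorems~\ref{thm:up} and~\ref{thm:low} (upper and lower) & $\frac12\le\nu\le1$ & $\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2}$ & yes\\
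Theorems~\ref{thm:up} and~\ref{thm:low} (upper and lower) & $0\le\nu\le\frac12$ & $\mu^{-1}\epsilon^{-1}+\mu^{\nu-2}\epsilon^{\nu-1}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

{\bf Stochastic AUC Maximization.} \citet{ying16} wrote the square surrogate as a saddle-point problem, and \citet{liu20} carried this formulation over to deep networks. \citet{guo23} treat general non-convex strongly-concave problems with a PL primal function. They reach the leading term $1/(\mu\epsilon)$ under individual smoothness, or when the weak-convexity parameter is $O(\mu)$. We assume neither. We keep the stagewise design of these methods, but work directly with pairs of examples.

{\bf Variance Reduction.} SPIDER \citep{fang18}, STORM \citep{cutkosky19} and PAGE \citep{li21} track the gradient through differences at consecutive iterates, under mean-square smoothness. \citet{fradin25} study weaker moment versions of that condition with heavy-tailed noise. Differences at several scales appear in nested variance reduction \citep{zhou18}. The closest estimators to ours are the binary trees that \citet{asi21} and \citet{arora23} use for private optimization of smooth losses. We borrow the tree from them, the allocation of samples from multilevel Monte Carlo \citep{giles08}, and the median rule from \citet{nemirovski83}; see also \citet{hsu16}. What is new is that such a tree lowers the required regularity to $\nu=\frac12$, and that this threshold is sharp.

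{\bf Lower Bounds under the PL Condition.} \citet{yue23} settled the deterministic case. \citet{bai24} treated mean-square smooth finite sums, which is close to our case $\nu=1$. \citet{masiha26} and \citet{ou26} proved the bound $\Omega(L\sigma^2/(\mu^2\epsilon))$ for gradient oracles of variance $\sigma^2$, which is close to our case $\nu=0$. The latter paper also obtains better rates in fixed dimension, while our bounds are dimension-free. Our hard instance uses a chain in the style of \citet{carmon20}, the smooth cutoff of \citet{arjevani23}, and parallel copies as in \citet{fang18}. It covers all $\nu$ and is an AUC problem with bounded scores and uniformly bounded gradients.

\section{Preliminaries and Notations}

Norms are Euclidean, $(t)_+=\max(t,0)$ and $[m]=\{1,\dots,m\}$. Examples $(\x,y)$ with $y\in\{-1,1\}$ arrive as an i.i.d.\ stream, and $p=\Pr(y=1)\in(0,1)$. A \emph{pair} $\xi=(\x,\x')$ consists of a positive example and an independent negative one. A \emph{query} evaluates the score $h(\w;\x)\in[0,1]$ and its (back-propagation) gradient $\nabla h(\w;\x)$ at one example and one $\w\in\R^d$. The objective and its stochastic gradient are
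\begin{align*}
P(\w)&=\E_\xi\big[(1-h(\w;\x)+h(\w;\x'))^2\big],\qquad P_*=\inf P,\\
\g(\w;\xi)&=2\big(1-h(\w;\x)+h(\w;\x')\big)\big(\nabla h(\w;\x')-\nabla h(\w;\x)\big).
\end{align*}
Put $\bar p=p(1-p)$, $a_\w=\E h(\w;\x)$ and $b_\w=\E h(\w;\x')$. \citet{liu20} state their result for
\[
\phi(\w,a,b)=\bar p\,\max_\alpha\Big\{\E(h(\w;\x)-a)^2+\E(h(\w;\x')-b)^2+2(1+\alpha)(b_\w-a_\w)-\alpha^2\Big\}.
\]
The next two elementary facts connect their setting to ours.

\begin{prop}\label{prop:phi}
(i) $\phi(\w,a,b)=\bar p\,[P(\w)-1+(a-a_\w)^2+(b-b_\w)^2]$.
(ii) If $P$ is differentiable and $\|\nabla P\|^2\ge2\mu(P-P_*)$ on all of $\R^d$ for some $\mu>0$, then $P$ is constant.
\end{prop}

\textbf{Remark}: By (i), a PL inequality for $\phi$ with parameter $\mu_\phi$ gives one for $P$ with parameter $\mu_\phi/\bar p$. By (ii), it should not be imposed everywhere. We localize it as follows.

\begin{ass}\label{ass:1}
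Let $\W=\{\w:\|\w-\bar\w_0\|<10\sqrt{\Delta_0/\mu}\}$, where $\bar\w_0$ is the initial point.
(1) $P(\bar\w_0)-P_*\le\Delta_0$.
(2) $\|\nabla P(\w)\|^2\ge2\mu(P(\w)-P_*)$ for all $\w\in\W$ with $P(\w)-P_*\le2\Delta_0$.
(3) $\|\nabla h(\w;\x)\|\le\tilde L$ for all $\w\in\W$ and all $\x$.
(4) On $\W$, we have $\E\g(\w;\xi)=\nabla P(\w)$, and $P$ is $L$-smooth with $L\ge\mu$.
\end{ass}

It follows that $\|\g\|\le G:=8\tilde L$ on $\W$. By (2), the initial gap is at most $G^2/(2\mu)$, so we may and do assume $\Delta_0\le G^2/(2\mu)$.

\begin{ass}\label{ass:2}
For some $\nu\in[0,1]$ and $H>0$, and all $\w,\w'\in\W$,
\[
\E\|\g(\w;\xi)-\g(\w';\xi)\|^2\le H^2\|\w-\w'\|^{2\nu}.
\]
\end{ass}

\textbf{Remark}: For $\nu=0$ we always take $H=2G$, and then the assumption is automatic. The case $\nu=1$ is mean-square smoothness. The case $\nu=\frac12$, with $H^2=2GL_1$, follows from $\|\g\|\le G$ and
\begin{equation}\label{eq:L1}
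\E\|\g(\w;\xi)-\g(\w';\xi)\|\le L_1\|\w-\w'\|.
\end{equation}
Condition (\ref{eq:L1}) is the smoothness of $P$ with the norm moved inside the expectation. It is known as continuity in average in the study of Langevin methods \citep{liang24}. Appendix~\ref{app:relu} verifies it for deep ReLU networks, and shows that one ReLU unit can already rule out every $\nu>\frac12$.

{\bf Warmup.} The following informal count motivates the algorithm. When the gap is about $\epsilon$, the gradient may be as small as $\gamma\approx\sqrt{\mu\epsilon}$. Halving the gap takes a path of length $R\approx\gamma/\mu$, in steps of length $r\approx\gamma/L$, with gradient error below $\gamma$. A SPIDER estimator restarted every $q$ steps spends $G^2/\gamma^2$ pairs per restart and $qH^2r^{2\nu}/\gamma^2$ pairs per step. With the best $q$ and $\nu=\frac12$, the total is of order $\mu^{-1}\epsilon^{-1}+\mu^{-7/4}\epsilon^{-3/4}$.

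The loss comes from adding up $q$ errors. If we keep differences at all lengths $r,2r,4r,\dots$, each estimate contains only logarithmically many. The differences of length $s$ then cost about $(R/s)H^2s^{2\nu}/\gamma^2$ in total. Short lengths stop dominating exactly at $\nu=\frac12$.

\section{Algorithms and Theoretical Analysis}

Let $\Lambda=\log_2(2L/\mu)$ if $\nu=\frac12$, and $\Lambda=1$ otherwise. Both of our bounds involve
\[
A_\nu(\epsilon)=\frac{H^2L^{1-2\nu}}{\mu^{2-\nu}\epsilon^{1-\nu}}\quad\text{for }\nu\le\tfrac12,
\qquad
A_\nu(\epsilon)=\frac{H^{1/\nu}G^{2-1/\nu}}{\mu^{3/2}\epsilon^{1/2}}\quad\text{for }\nu\ge\tfrac12.
\]
The two formulas agree at $\nu=\frac12$. In the lemmas and theorems, $O(\cdot)$ hides constants depending only on $\nu$.

\subsection{Multilevel Pairwise Stochastic Gradient}

Each stage of Algorithm~\ref{alg:outer} halves the gap by one call to Algorithm~\ref{alg:inner}. The call receives a gap bound $\Delta$, a gradient scale $\gamma$ and a confidence parameter $n$. Put
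\[
\omega(s)=\min(2G,Hs^\nu),\qquad R=2\Delta/\gamma,\qquad V=(\gamma/384)^2.
\]
Let $J$ be the least integer $J\ge3$ for which $r=2^{-J}R$ satisfies $\min(Lr,\omega(r))\le\gamma/2$. Set $T=2^J$, $r_j=2^jr$ and
\[
S=\sum_{j=0}^{J-1}\frac{\omega(r_j)}{\sqrt{r_j}},\qquad
B=\Big\lceil\frac{2G^2}{V}\Big\rceil,\qquad
B_j=\Big\lceil\frac{2S\,\omega(r_j)\sqrt{r_j}}{V}\Big\rceil .
\]
For $t\ge1$, the \emph{level} $j(t)$ is the largest $j$ such that $2^j$ divides $t$, and the \emph{parent} of $t$ is $t^-=t-2^{j(t)}$.

\begin{algorithm}[t]
\caption{Multilevel Pairwise Stochastic Gradient (MP-SG)}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $K=\lceil\log_2(\Delta_0/\epsilon)\rceil$
\FOR{$k=1,\dots,K$}
\STATE $\Delta_{k-1}=2^{1-k}\Delta_0$, \ $\gamma_k=\sqrt{\mu\Delta_{k-1}/2}$, \ $n_k=K-k+\lceil\log_2(1/\delta)\rceil$
\STATE $\bar\w_k=$ output of Algorithm~\ref{alg:inner} on $(\bar\w_{k-1},\Delta_{k-1},\gamma_k,n_k)$
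\ENDFOR
\RETURN $\bar\w_K$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Inner Loop of MP-SG, with input $(\w_0,\Delta,\gamma,n)$}\label{alg:inner}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\FOR{$i=1,\dots,2n-1$}
\STATE If $t=0$: $\bu_0^i=$ average of $\g(\w_0;\xi)$ over $B$ fresh pairs
\STATE If $t\ge1$: $\bu_t^i=\bu_{t^-}^i+{}$average of $\g(\w_t;\xi)-\g(\w_{t^-};\xi)$ over $B_{j(t)}$ fresh pairs
\ENDFOR
\STATE For each $i$, let $\rho_i$ be the least radius of a closed ball around $\bu_t^i$ containing $n$ of $\bu_t^1,\dots,\bu_t^{2n-1}$
\STATE $\hat\g_t=\bu_t^i$ for the first $i$ minimizing $\rho_i$
\STATE $\w_{t+1}=\w_t-r\hat\g_t/\|\hat\g_t\|$ \ (no move if $\hat\g_t=0$)
\ENDFOR
\RETURN $\w_T$
\end{algorithmic}
\end{algorithm}

\begin{lem}[Accuracy and Cost of the Estimator]\label{lem:est}
Suppose that Assumption~\ref{ass:1}(3)--(4) and Assumption~\ref{ass:2} hold on the closed ball of radius $R$ around $\w_0$, and that $\gamma\le\min(G,\sqrt{L\Delta})$. Let $\bar e=\frac1T\sum_{t<T}\|\hat\g_t-\nabla P(\w_t)\|$. Then $(\E\bar e^{\,2n})^{1/(2n)}\le\gamma/64$ and $T\le8L\Delta/\gamma^2$. Algorithm~\ref{alg:inner} uses $O\big(n(G^2/\gamma^2+\Delta S^2/\gamma^3)\big)$ pairs, where
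\[
S^2=\begin{cases}
O\big(H^2(L/\gamma)^{1-2\nu}\big),&\nu<\frac12,\\
O\big(H^2\log^2(8L\Delta/\gamma^2)\big),&\nu=\frac12,\\
O\big(H^{1/\nu}G^{2-1/\nu}\big),&\nu>\frac12.
\end{cases}
\]
\end{lem}

\begin{lem}[One Epoch Analysis]\label{lem:epoch}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\gamma=\sqrt{\mu\Delta/2}$. Suppose that $P(\w_0)-P_*\le\Delta\le\Delta_0$ and that the closed ball of radius $R$ around $\w_0$ lies in $\W$. Then $P(\w_T)-P_*\le\Delta/2$ with probability at least $1-4^{-n}$.
\end{lem}

\begin{thm}\label{thm:up}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $0<\epsilon<\Delta_0$ and $0<\delta\le\frac12$. With probability at least $1-\delta$, MP-SG returns $\bar\w_K$ with $P(\bar\w_K)-P_*\le\epsilon$. It updates the weights at most $16KL/\mu$ times. The number of pairs and the number of queries are both
\[
O\left(\Big(\frac{G^2}{\mu\epsilon}+\Lambda^2A_\nu(\epsilon)\Big)\log\frac1\delta\right).
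\]
In particular, under Assumption~\ref{ass:1} and (\ref{eq:L1}) they are
\begin{equation}\label{eq:relu}
O\left(\Big(\frac{G^2}{\mu\epsilon}+\frac{GL_1}{\mu^{3/2}\epsilon^{1/2}}\log^2\frac{2L}{\mu}\Big)\log\frac1\delta\right).
\end{equation}
\end{thm}

\textbf{Remark}: With the other parameters fixed and logarithms ignored, (\ref{eq:relu}) is smaller than the bound of \citet{liu20} by a factor $\min(\mu^{-1},(\mu\epsilon)^{-1/2})$. For example, at $\epsilon=\mu$ their bound is $\mu^{-3}$, the SPIDER count above is $\mu^{-5/2}$, and (\ref{eq:relu}) is $\mu^{-2}$. Since $0\le P\le4$, the choice $\delta=\min(\epsilon/4,1/2)$ also gives expected gap at most $2\epsilon$.

\subsection{Lower Bounds}

An algorithm knows the parameters and has access to $h$ through queries. It may choose the queries adaptively and at random, at any $\w$ and on any example it has already read.

\begin{thm}\label{thm:low}
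Fix $\nu\in[0,1]$ and $\tilde L,L,H>0$, with $H=2G$ if $\nu=0$. There is $c_0>0$, depending only on these numbers, such that the following holds for $\mu,\Delta_0\le c_0$, $\epsilon\le\Delta_0/32$ and $p\le\frac12$. Suppose an algorithm makes at most $N_q$ queries and reads at most $N_s$ examples. Suppose also that it achieves gap at most $\epsilon$ with probability at least $3/4$ on every problem, in every dimension, that satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}. Then, for an absolute constant $c>0$,
\[
N_q\ge c\Big(\frac{G^2}{\mu\epsilon}+\sqrt\Lambda\,A_\nu(\epsilon)\Big),\qquad N_s\ge\frac{c\,G^2}{p\,\mu\epsilon}.
\]
\end{thm}

\textbf{Remark}: For $\nu\ne\frac12$, the two theorems determine the query complexity in this range up to a factor depending only on $\nu$. The case $\nu=0$ shows that the exponents in $\mu^{-2}\epsilon^{-1}$ cannot be improved under Assumption~\ref{ass:1} alone. Mean-square smoothness with $H=L_1$ implies (\ref{eq:L1}), so the case $\nu=1$ shows that (\ref{eq:relu}) is optimal up to logarithms. The theorem treats $h$ as a black box, and does not restrict methods that exploit a specific architecture.

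\subsection{Extensions}

{\bf Streams with unknown $p$.} To form a pair, wait for a positive example and then for a negative one. This reads $1/\bar p$ examples on average and does not use the value of $p$. The expected number of examples is thus $1/\bar p$ times the bound of Theorem~\ref{thm:up}, whose first term matches the bound on $N_s$ in Theorem~\ref{thm:low}.

{\bf The min-max objective.} Let $\hat a$ and $\hat b$ be the average scores at $\bar\w_K$ of the positive and negative members of $\lceil1/\epsilon\rceil$ further pairs. Each has variance at most $\epsilon/4$. With $\delta$ as in the remark after Theorem~\ref{thm:up}, Proposition~\ref{prop:phi} gives $\E\phi(\bar\w_K,\hat a,\hat b)-\inf\phi\le3\bar p\epsilon$. This is the criterion used by \citet{liu20}.

{\bf Stationary points without the PL condition.} Drop Assumption~\ref{ass:1}(2), and let the other conditions hold on $\R^d$. For $\gamma\le\min(G,\sqrt{L\Delta_0})$, run Algorithm~\ref{alg:inner} once on $(\bar\w_0,\Delta_0,\gamma,1)$. Summing inequality (\ref{eq:desc}) of the appendix over $t$ gives
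\[
\frac1T\sum_{t<T}\E\|\nabla P(\w_t)\|\le\frac{\Delta_0}R+2\E\bar e+\frac\gamma2\le2\gamma .
\]
By Lemma~\ref{lem:est}, the cost is of order $\gamma^{-3}$ for $\nu>\frac12$, $\gamma^{-3}\log^2(1/\gamma)$ for $\nu=\frac12$, and $\gamma^{2\nu-4}$ for $\nu<\frac12$. The argument applies to any smooth objective with unbiased stochastic gradients that satisfy $\E\|\g\|^2\le G^2$ and Assumption~\ref{ass:2}.

\section{Conclusion}

The fast rate for deep AUC maximization under the PL condition does not need a smooth network. Up to logarithms, it holds exactly when the mean-square H\"older exponent is at least $\frac12$, and non-degenerate ReLU networks reach this threshold. As in earlier work, the PL condition itself is assumed. Two questions remain open. One is the power of the logarithm at $\nu=\frac12$, which lies between $\frac12$ and $2$. The other is whether the term $A_\nu(\epsilon)$, which is necessary for queries, is also necessary for examples.

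\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Arora et~al.(2023)]{arora23} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem[Asi et~al.(2021)]{asi21} H.~Asi, V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Bai et~al.(2024)]{bai24} Y.~Bai, Y.~Liu, L.~Luo. On the complexity of finite-sum smooth optimization under the Polyak-\L{}ojasiewicz condition. \emph{ICML}, 2024.
\bibitem[Carmon et~al.(2020)]{carmon20} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
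\bibitem[Cutkosky and Mehta(2020)]{cutkosky20} A.~Cutkosky, H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem[Cutkosky and Orabona(2019)]{cutkosky19} A.~Cutkosky, F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[Fang et~al.(2018)]{fang18} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Fradin et~al.(2025)]{fradin25} A.~Fradin, A.~Sadiev, L.~Condat, P.~Richt\'arik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
\bibitem[Giles(2008)]{giles08} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem[Guo et~al.(2023)]{guo23} Z.~Guo, Y.~Yan, Z.~Yuan, T.~Yang. Fast objective \& duality gap convergence for non-convex strongly-concave min-max problems with PL condition. \emph{JMLR}, 2023.
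\bibitem[Hsu and Sabato(2016)]{hsu16} D.~Hsu, S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[Li et~al.(2021)]{li21} Z.~Li, H.~Bao, X.~Zhang, P.~Richt\'arik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
\bibitem[Liang et~al.(2024)]{liang24} L.~Liang, A.~Neufeld, Y.~Zhang. Non-asymptotic convergence analysis of the stochastic gradient Hamiltonian Monte Carlo algorithm with discontinuous stochastic gradient with applications to training of ReLU neural networks. arXiv:2409.17107.
\bibitem[Liu et~al.(2020)]{liu20} M.~Liu, Z.~Yuan, Y.~Ying, T.~Yang. Stochastic AUC maximization with deep neural networks. \emph{ICLR}, 2020. arXiv:1908.10831.
\bibitem[Masiha et~al.(2026)]{masiha26} S.~Masiha, N.~Kiyavash, P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-\L{}ojasiewicz conditions. arXiv:2606.28278.
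\bibitem[Nemirovski and Yudin(1983)]{nemirovski83} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Ou and Wang(2026)]{ou26} W.~Ou, X.~Wang. Tight heavy-tailed complexity bounds for optimizing Polyak-\L{}ojasiewicz objectives. arXiv:2609.03990.
\bibitem[Qi et~al.(2021)]{qi21} Q.~Qi, Z.~Guo, Y.~Xu, R.~Jin, T.~Yang. An online method for a class of distributionally robust optimization with non-convex objectives. \emph{NeurIPS}, 2021.
\bibitem[Ying et~al.(2016)]{ying16} Y.~Ying, L.~Wen, S.~Lyu. Stochastic online AUC maximization. \emph{NeurIPS}, 2016.
\bibitem[Yue et~al.(2023)]{yue23} P.~Yue, C.~Fang, Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem[Zhou et~al.(2018)]{zhou18} D.~Zhou, P.~Xu, Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
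\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:phi}}
\begin{proof}
(i) The maximum is attained at $\alpha=b_\w-a_\w$. Hence
\[
\phi/\bar p=\mathrm{Var}\,h(\w;\x)+\mathrm{Var}\,h(\w;\x')+(1-a_\w+b_\w)^2-1+(a-a_\w)^2+(b-b_\w)^2 .
\]
By independence, the first three terms add up to $P(\w)$.

(ii) Since $P$ is bounded, $P(\w)-\eta\sqrt{1+\|\w\|^2}$ has a maximizer $\w_\eta$ for every $\eta>0$. We have $\|\nabla P(\w_\eta)\|\le\eta$, and $P(\w_\eta)\to\sup P$ as $\eta\to0$. The PL inequality now gives $\sup P=P_*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
All iterates lie within $Tr=R$ of $\w_0$. On this ball,
\begin{equation}\label{eq:mod}
\E\|\g(\w;\xi)-\g(\w';\xi)\|^2\le\omega(s)^2\quad\text{whenever }\|\w-\w'\|\le s.
\end{equation}

\emph{Accuracy.} Put $\e_t^i=\bu_t^i-\nabla P(\w_t)$. These errors are not independent across $i$, because all copies influence the path. We use conditional independence instead.

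Fix $t$, and let $0=t_0<t_1<\dots<t_q=t$ be its chain of ancestors, so that $t_{a-1}=t_a^-$. The levels $j(t_a)$ are the positions of the ones in the binary expansion of $t$, so they are distinct. Set $V_0=G^2/B$ and $V_a=\omega(r_{j(t_a)})^2/B_{j(t_a)}$ for $a\ge1$. Then
\[
\sum_{a=0}^qV_a\le\frac V2+\frac V{2S}\sum_{j<J}\frac{\omega(r_j)}{\sqrt{r_j}}=V.
\]
Let $\mathcal F_s$ be generated by the pairs drawn before step $s$. It determines $\w_0,\dots,\w_s$ and all estimates from earlier steps. Given $\mathcal F_{t_a}$, the increments $\e^i_{t_a}-\e^i_{t_{a-1}}$ are centered and independent across $i$. Their second moments are at most $V_a$, by (\ref{eq:mod}) and $\|\w_{t_a}-\w_{t_{a-1}}\|\le r_{j(t_a)}$. The same holds for $a=0$ if we read $\e^i_{t_{-1}}$ as $0$. So for every index set $I$ and constant $c\ge0$,
\[
\E\Big[\prod_{i\in I}\big(\|\e^i_{t_a}\|^2+c\big)\,\Big|\,\mathcal F_{t_a}\Big]\le\prod_{i\in I}\big(\|\e^i_{t_{a-1}}\|^2+V_a+c\big).
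\]
Applying this for $a=q,\dots,0$ gives $\E\prod_{i\in I}\|\e_t^i\|^2\le V^{|I|}$.

Let $\tau$ be the median of the $2n-1$ numbers $\|\e_t^i\|$. At least $n$ of them are at least $\tau$, so
\[
\E\tau^{2n}\le\sum_{|I|=n}\E\prod_{i\in I}\|\e_t^i\|^2\le(4V)^n .
\]
Also, at least $n$ copies lie within $\tau$ of $\nabla P(\w_t)$, so $\min_i\rho_i\le2\tau$. The selected ball contains $n$ of the $2n-1$ copies, and hence one of these accurate ones. Therefore $\|\hat\g_t-\nabla P(\w_t)\|\le3\tau$. This error has $L^{2n}$ norm at most $6\sqrt V=\gamma/64$. Minkowski's inequality gives the same bound for $\bar e$.

\emph{Cost.} Exactly $R/(2r_j)$ indices $t\in[T-1]$ have level $j$. The number of pairs used by one copy is therefore
\[
B+\sum_{j<J}\frac{RB_j}{2r_j}\le T+\frac{2G^2+RS^2}V .
\]
If $J=3$, then $T=8\le8G^2/\gamma^2$ and $r=\Delta/(4\gamma)\ge\gamma/(4L)$. If $J>3$, minimality gives $2Lr>\gamma/2$ and $2\omega(r)\ge\omega(2r)>\gamma/2$. Then again $r\ge\gamma/(4L)$, and $RS^2\ge R\omega(r)^2/r\ge T\gamma^2/16$. In both cases $T=O((G^2+RS^2)/\gamma^2)$ and $T=R/r\le8L\Delta/\gamma^2$. This proves the count of pairs.

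It remains to bound $S$. For $\nu<\frac12$, a geometric sum gives $S=O(Hr^{\nu-1/2})$, and we use $r\ge\gamma/(4L)$. For $\nu=\frac12$, we have $S\le HJ=H\log_2T$. For $\nu>\frac12$, put $s_*=(2G/H)^{1/\nu}$. Then
\[
\frac{\omega(s)}{\sqrt s}=\frac{2G}{\sqrt{s_*}}\min\big((s/s_*)^{\nu-1/2},(s/s_*)^{-1/2}\big).
\]
The terms of $S$ decay geometrically on both sides of $s_*$, so $S^2=O(G^2/s_*)=O(H^{1/\nu}G^{2-1/\nu})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
Put $e_t=\|\hat\g_t-\nabla P(\w_t)\|$. As usual for normalized steps \citep{cutkosky20},
\[
\langle\nabla P(\w_t),\w_t-\w_{t+1}\rangle\ge r(\|\hat\g_t\|-e_t)\ge r(\|\nabla P(\w_t)\|-2e_t),
\]
and this also holds if $\hat\g_t=0$. By smoothness and (\ref{eq:mod}), $\nabla P$ varies by at most $\min(Lr,\omega(r))\le\gamma/2$ along the step. Hence
\begin{equation}\label{eq:desc}
P(\w_{t+1})\le P(\w_t)-r\|\nabla P(\w_t)\|+2re_t+r\gamma/2 .
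\end{equation}
Note that $r\gamma/2=\Delta/T\le\Delta/8$.

Lemma~\ref{lem:est} applies because $\mu\le L$ and $\Delta\le G^2/(2\mu)$. By Markov's inequality, $\bar e\le\gamma/32$ with probability at least $1-4^{-n}$. On this event, $E_t:=2r\sum_{s<t}e_s\le2R\bar e\le\Delta/8$ for all $t\le T$. We show by induction that $D_t=P(\w_t)-P_*$ satisfies
\[
D_t\le\max\big((1-t/T)\Delta,\ 3\Delta/8\big)+E_t .
\]
This holds for $t=0$. If it holds for $t$, then $D_t\le9\Delta/8\le2\Delta_0$, so the PL inequality is available at $\w_t$. If $D_t\ge\Delta/4$, it gives $\|\nabla P(\w_t)\|\ge\gamma$, and (\ref{eq:desc}) yields $D_{t+1}\le D_t-\Delta/T+2re_t$. If $D_t<\Delta/4$, then (\ref{eq:desc}) yields $D_{t+1}\le3\Delta/8+2re_t$. Either way the claim holds for $t+1$. At $t=T$ it gives $D_T\le\Delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
Stage $k$ has radius $R_k=\sqrt{8\Delta_{k-1}/\mu}$, and
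\[
\sum_kR_k\le\frac{\sqrt8}{1-2^{-1/2}}\sqrt{\Delta_0/\mu}<10\sqrt{\Delta_0/\mu}.
\]
So the ball of every stage lies in $\W$, whatever the samples are. Apply Lemma~\ref{lem:epoch} conditionally at each stage. The probability that some stage fails is at most $\sum_k4^{-n_k}\le\frac43\delta^2\le\delta$. If none fails, the final gap is at most $2^{-K}\Delta_0\le\epsilon$.

Write $N(\epsilon)=G^2/(\mu\epsilon)+\Lambda^2A_\nu(\epsilon)$, and substitute $\gamma_k^2=\mu\Delta_{k-1}/2$ in Lemma~\ref{lem:est}. Stage $k$ makes at most $16L/\mu$ updates and uses $O(n_kN(\Delta_{k-1}))$ pairs. We have $\Delta_{k-1}\ge2^{K-k}\epsilon$, and both terms of $N(\epsilon)$ decay at least as fast as $\epsilon^{-1/2}$. The total number of pairs is therefore
\[
O\Big(N(\epsilon)\sum_{i\ge0}2^{-i/2}\big(i+\lceil\log_2(1/\delta)\rceil\big)\Big)=O\big(N(\epsilon)\log(1/\delta)\big).
\]
Each pair takes at most four queries. Finally, (\ref{eq:relu}) is the case $\nu=\frac12$, $H^2=2GL_1$.
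\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

In this subsection $c$ and $C$ denote positive absolute constants whose values may change. We first build a PL chain in which the last active link can be split off as a function with bounded gradient.

Let $\psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Let $\chi(t)=\frac12(1+\sin(\pi t/8))$ on $[-4,4]$, extended by $0$ to the left and by $1$ to the right. For $\z\in\R^T$, with $z_0:=3$, define
\begin{align*}
q(\z)&=\sum_{j=1}^T\big[1-\psi(z_{j-1})\chi(z_j)+(-1-z_j)_+^2\big],&
\theta_j(\z)&=\Big(1-\sum_{k\ge j}(z_k-1)_+^2\Big)_+^2,\\
\varrho(\z)&=\sum_{j=1}^T\psi(z_{j-1})\chi(z_j)\theta_j(\z),&
q^0&=q+\varrho .
\end{align*}

\begin{lem}\label{lem:chain}
(a) $q\ge0$, $q(0)\le T$, $q(4,\dots,4)=0$, and $q\le C_1T\|\nabla q\|^2$ for an absolute constant $C_1\ge1$.

(b) $0\le\varrho\le1$ and $\|\nabla\varrho\|\le C$. The functions $q$, $\varrho$ and $q^0$ are $C$-smooth.

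(c) Let $0\le j\le T$. On the open set where $|z_k|<1$ for all $k>j$, the function $q^0$ depends only on $z_1,\dots,z_j$, the function $\varrho$ depends only on $z_1,\dots,z_{\min(j+1,T)}$, and $q\ge T-j-1$.
\end{lem}
\begin{proof}
(a) The first three claims are immediate. We have
\[
-\partial_jq=\psi(z_{j-1})\chi'(z_j)+\psi'(z_j)\chi(z_{j+1})+2(-1-z_j)_+,
\]
where the middle term is absent for $j=T$. All terms are nonnegative. Suppose every $z_j\ge3$. Since $1-\chi\le C\chi'^2$ on $[3,\infty)$, we get $q=\sum_j(1-\chi(z_j))\le C\|\nabla q\|^2$. Otherwise, take the first $j$ with $z_j<3$. Then $\psi(z_{j-1})=1$, so $|\partial_jq|\ge\chi'(z_j)+2(-1-z_j)_+\ge c$. Hence $q\le T+\frac14\|\nabla q\|^2\le CT\|\nabla q\|^2$.

(b) Each $\partial_jq$ is a $C$-Lipschitz function of three neighboring coordinates, so $q$ is $C$-smooth. With $\mathbf v=((z_k-1)_+)_{k\ge j}$, the gradient of $\theta_j$ in these coordinates is $-4(1-\|\mathbf v\|^2)_+\mathbf v$. It is bounded and Lipschitz with absolute constants. The same is then true of the gradient of each summand of $\varrho$.

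Summand $j$ is nonzero only if $z_{j-1}>2$ and $z_k<2$ for all $k\ge j$. At any point this holds for at most one $j$. The other summands are at their minimum value $0$, so their gradients vanish. Thus at most one summand contributes to $\varrho(\z)$ and $\nabla\varrho(\z)$, and at most two contribute to $\nabla\varrho(\z)-\nabla\varrho(\z')$.

(c) For $k>j$ we have $\theta_k=1$ and $\psi(z_k)=(z_k-1)_+=(-1-z_k)_+=0$. So the $k$-th summands of $q$ and $\varrho$ add up to $1$ for $k>j$, and they equal $1$ and $0$ respectively for $k>j+1$. The summands with $k\le j$ involve only $z_1,\dots,z_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We take $\bar\w_0=0$ and draw the instance at random. It suffices to show that an algorithm with too small a budget fails with probability greater than $1/4$.

\emph{Step 1: reduction to finite families.} Let $\{f_i\}$ be a finite family of $C^1$ functions on $\W$, with average $\bar f$, such that
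\begin{equation}\label{eq:embed}
|f_i|\le1/4,\qquad\|\nabla f_i\|\le\tilde L .
\end{equation}
Let a positive example be a uniformly random index $i$, with score $h(\w;i)=1-\sqrt{1/2+f_i(\w)}$ for $\w\in\W$. Negative examples have score $0$. Outside $\W$, all scores and reported gradients are $0$.

Then $h\in[0,1]$ and $\|\nabla h\|\le\tilde L$. On $\W$ we have $\g=\nabla f_i$ and $P=\frac12+\bar f\le\frac34$, while $P=1$ outside $\W$. Queries outside $\W$ or on negative examples carry no information, and an output outside $\W$ is worse than $0$. So we may assume that all queries concern some $f_i$ at a point of $\W$, and that the output $\hat\w$ lies in $\W$.

\emph{Step 2: the term $G^2/(\mu\epsilon)$.} Let $d=m=\lfloor\tilde L^2/(2000\mu\epsilon)\rfloor$. Draw independent uniform signs $s_i$, and put
\[
f_i(\w)=\mu\|\w\|^2-\tfrac18s_i\sin(\tilde Lw_i),\qquad
\bar f(\w)=\sum_{i=1}^m\varphi_i(w_i),\qquad
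\varphi_i(t)=\mu t^2-\frac{s_i\sin(\tilde Lt)}{8m}.
\]
On $\W$ we have $\mu\|\w\|^2\le100\Delta_0$ and $2\mu\|\w\|\le20\sqrt{\mu\Delta_0}$, so (\ref{eq:embed}) holds for small $c_0$. Also $\tilde L^2/(8m)\le500\mu\epsilon\le\mu$, so $\mu\le\varphi_i''\le3\mu\le L$. Hence $\min\varphi_i\in[-3\eta,-\eta]$, where $\eta=\tilde L^2/(384m^2\mu)$. The initial gap is at most $3m\eta\le32\epsilon\le\Delta_0$. By strong convexity, the minimizer lies in $\W$ and the PL inequality holds.

Over a distance $s$, the root-mean-square change of $\nabla f_i$ is at most
$\min\big(2\tilde L,(2\mu+\tilde L^2/(8\sqrt m))s\big)$.
The coefficient of $s$ tends to $0$ with $c_0$, so this is at most $Hs^\nu$ for small $c_0$. Both assumptions therefore hold.

Suppose that at most $m/2$ distinct indices are queried. Given the run, the other signs are still independent and uniform. By symmetry, with probability at least $\frac12$, at least half of them satisfy $s_i\sin(\tilde L\hat w_i)\le0$, and hence $\varphi_i(\hat w_i)\ge0$. The gap is then at least $m\eta/4>\epsilon$.

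If $N_q\le m/2$, the supposition always holds. If $N_s\le m/(8p)$, it holds with probability at least $\frac34$, by Markov's inequality for the number of positive examples. In both cases the algorithm fails with probability at least $\frac38$. This proves the bound on $N_s$, and also $N_q\ge cG^2/(\mu\epsilon)$.

\emph{Step 3: a block of parallel chains.} Given $\epsilon'>0$ and a length $\lambda>0$, set
\[
\gamma=\sqrt{\mu\epsilon'},\qquad
T=\Big\lfloor\frac{\gamma}{\sqrt{C_1}\,\mu\lambda}\Big\rfloor,\qquad
m=\Big\lfloor\frac{c_2H^2\lambda^{2\nu}}{\gamma^2}\Big\rfloor,\qquad
\beta=\frac{8\epsilon'}T .
\]
Here $c_2$ is a small absolute constant fixed in Step 4, and the constants $C$ do not depend on it. Assume $T\ge4$ and $m\ge1$. Then $\beta/\lambda\le C\gamma$ and
\begin{equation}\label{eq:mT}
mT\ge\frac{c_2H^2\lambda^{2\nu-1}}{4\sqrt{C_1}\,\mu\gamma}.
\end{equation}
The block has variable $\w\in\R^{m\times T\times D}$, where $D$ is chosen in Step 5. Draw independent uniform indices $\iota(i,j)\in[D]$, and put $z^i_j=\sqrt m\,w_{i,j,\iota(i,j)}/\lambda$. Define
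\[
F=\frac\beta m\sum_{i=1}^mq(\z^i),\qquad Q=\frac\beta m\sum_{i=1}^mq^0(\z^i),\qquad\zeta_i=\beta\varrho(\z^i),
\]
so that $F=Q-\frac1m\sum_i\zeta_i$. The chains use disjoint coordinates, so Lemma~\ref{lem:chain} gives the following.
\begin{itemize}
\item[(B1)] $F\ge0$ and $F(0)\le8\epsilon'$. Moreover $F$ vanishes at a point of squared norm $16\lambda^2T\le16\epsilon'/\mu$, and
\[
\|\nabla F\|^2=\frac{\beta^2}{m\lambda^2}\sum_i\|\nabla q(\z^i)\|^2\ge\frac{8\epsilon'}{C_1T^2\lambda^2}F\ge2\mu F.
\]
\item[(B2)] $Q\ge0$. Both $F$ and $Q$ are smooth with constant $C\beta/\lambda^2\le C\gamma/\lambda$.
\item[(B3)] $0\le\zeta_i\le2\epsilon'$ and $\|\nabla\zeta_i\|^2\le Cm\gamma^2\le Cc_2H^2\lambda^{2\nu}$. The gradient $\nabla\zeta_i$ is $(Cm\gamma/\lambda)$-Lipschitz and depends only on the coordinates of chain $i$. Hence, if $\|\w-\w'\|\le s$,
\[
\frac1m\sum_i\|\nabla\zeta_i(\w)-\nabla\zeta_i(\w')\|^2\le Cc_2H^2\lambda^{2\nu}\min(1,s^2/\lambda^2).
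\]
\end{itemize}

\emph{Step 4: the instance.} Let $M=\lceil\Lambda/4\rceil$, which is $1$ unless $\nu=\frac12$, and let $\epsilon'=\epsilon/M$. Take independent blocks $a=0,\dots,M-1$ on disjoint coordinates, with lengths $\lambda_a=2^a\lambda_0$, where
\[
\lambda_0=C_2\gamma/L\quad\text{if }\nu\le\tfrac12,\qquad\lambda_0=(G/H)^{1/\nu}\quad\text{if }\nu>\tfrac12 .
\]
Here $C_2$ is a large absolute constant. Note that $2^a\le(2L/\mu)^{1/4}$ and $\gamma\le\sqrt{\mu\epsilon}$. For small $c_0$ it follows that
\[
m_a\ge1,\qquad\gamma/\lambda_a\le L/C_2,\qquad H\lambda_a^\nu\le2G\qquad\text{for all }a .
\]
If $\nu\le\frac12$, then also $T_a=\lfloor L/(2^a\sqrt{C_1}C_2\mu)\rfloor\ge4$. If $\nu>\frac12$ and $T_0<4$, then
$A_\nu(\epsilon)=\frac{G^2}{\mu\epsilon}\cdot\frac\gamma{\mu\lambda_0}\le\frac{CG^2}{\mu\epsilon}$,
and Step 2 already proves the theorem. So we may assume that every $T_a\ge4$.

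From now on write $F=\sum_aF_a$ and $Q=\sum_aQ_a$. For $\bi=(i_a)\in\prod_a[m_a]$, write $\zeta_\bi=\sum_a\zeta_{a,i_a}\in[0,2\epsilon]$. Let $\varsigma(0)=0$ and $\varsigma'(t)=\min(1,(5-t/\Delta_0)_+)$. Thus $\varsigma$ is the identity on $[0,4\Delta_0]$ and is constant beyond $5\Delta_0$. Our family is
\[
f_\bi=\varsigma(Q)-\zeta_\bi,\qquad\text{with average}\quad\bar f=\varsigma(Q)-Q+F .
\]

We first check Assumption~\ref{ass:1}(1)--(2). On the open set $\{Q<4\Delta_0\}$ we have $\bar f=F$. Elsewhere $\bar f\ge4\Delta_0-2\epsilon>3\Delta_0$. By (B1), $F$ is $\mu$-PL, $F(0)\le8\epsilon$, and $F$ has a zero of norm at most $4\sqrt{\epsilon/\mu}$. Since $Q\le F+2\epsilon$, both this zero and the origin lie in $\W\cap\{Q<4\Delta_0\}$. So $P_*=\frac12$, and (1) and (2) hold.

Next we check regularity. By (B2), $Q$ and $F$ are $\ell$-smooth with $\ell=C\gamma/\lambda_0$. Since $Q\ge0$, this gives $\|\nabla Q\|^2\le2\ell Q$. The gradient $\varsigma'(Q)\nabla Q$ vanishes on $\{Q>5\Delta_0\}$. On $\{Q<6\Delta_0\}$ it has norm at most $\sqrt{12\ell\Delta_0}$ and local Lipschitz constant at most $13\ell$. These two open sets cover the space, so both bounds are global. In particular $\bar f$ is $15\ell$-smooth, and $15\ell\le L$ for large $C_2$.

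The same two bounds show that $\varsigma'(Q)\nabla Q$ is $\nu$-H\"older with constant $C(\ell\Delta_0)^{(1-\nu)/2}\ell^\nu$. This constant tends to $0$ with $c_0$: for $\nu\le\frac12$ because $\ell\le L$ and $\Delta_0\to0$, and for $\nu>\frac12$ because $\ell\to0$. So for small $c_0$ this gradient has H\"older constant at most $H/2$ and norm at most $\tilde L/2$.

The gradients of different blocks are orthogonal, so the bounds in (B3) add up. We have
\[
H^2\sum_a\lambda_a^{2\nu}\le8G^2,\qquad\sum_a\lambda_a^{2\nu}\min(1,s^2/\lambda_a^2)\le4s^{2\nu}.
\]
For $M=1$ these are immediate. For $\nu=\frac12$ they are geometric sums, the second one split at $\lambda_a=s$. Choose $c_2$ so small that $\|\nabla\zeta_\bi\|\le\tilde L/2$ and the root-mean-square change of $\nabla\zeta_\bi$ over distance $s$ is at most $Hs^\nu/2$. Finally, $|f_\bi|\le5\Delta_0\le\frac14$. This establishes (\ref{eq:embed}) and both assumptions.

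\emph{Step 5: a query reveals one link per block.} Suppose $N_q\le\frac12\min_am_aT_a$, and consider the following simulated run. Each chain has a counter, initially $0$, and its links up to the counter are called \emph{revealed}. On a query $(\w,\bi)$, increase the counter of chain $i_a$ in every block $a$ by one, unless it already equals $T_a$. Then answer with the value and gradient of the function obtained from $f_\bi$ by setting all unrevealed $z$-coordinates to zero.

These answers use only the indices $\iota$ of revealed links. So, given the past, the other indices remain uniform. Call a query point or the output \emph{lucky} if $|z|\ge1$ at some link that is unrevealed when the point is chosen. A point of $\W$ has at most $K_0=\max_a100m_a\Delta_0/(\mu\lambda_a^2)$ coordinates that reach the threshold $\lambda_a/\sqrt{m_a}$ of their block in absolute value. Hence a lucky point occurs with probability at most $(N_q+1)K_0/D$. We choose $D$ so that this is at most $\frac12$.

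Suppose no point is lucky. By Lemma~\ref{lem:chain}(c), each simulated function agrees with $f_\bi$ near the query point. So the simulated run is the true run. In block $a$, the final counters sum to at most $m_aT_a/2$. Lemma~\ref{lem:chain}(c) then gives
\[
F_a(\hat\w)\ge\beta_a(T_a/2-1)\ge2\epsilon' .
\]
Therefore $\bar f(\hat\w)\ge\min(F(\hat\w),3\Delta_0)\ge2\epsilon$, and the algorithm fails with probability at least $\frac12$.

We conclude that $N_q>\frac12\min_am_aT_a$. Substituting $\lambda_a$ and $\gamma=\sqrt{\mu\epsilon/M}$ in (\ref{eq:mT}) gives $m_aT_a\ge c\sqrt M\,A_\nu(\epsilon)$ for every $\nu$. Since $M\ge\Lambda/4$, this and Step 2 prove the theorem.
\end{proof}

\subsection{ReLU networks satisfy the H\"older condition}\label{app:relu}

Let $h$ be a feed-forward network of any depth, with $U$ ReLU units and a sigmoid output. Convolutions and skip connections are allowed. Denote the pre-activation of unit $k$ by $o_k(\w;\x)$.

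\begin{thm}\label{thm:relu}
Suppose that the inputs are bounded, and that for some $A>0$,
\begin{equation}\label{eq:anti}
\Pr\big(|o_k(\w;\x)|\le t\,\big|\,y\big)\le At\qquad\text{for all }k\in[U],\ \w\in\W,\ t>0,\ y=\pm1 .
\end{equation}
Then Assumption~\ref{ass:1}(3)--(4) and (\ref{eq:L1}) hold with finite constants, which may depend on the network. In particular, Assumption~\ref{ass:2} holds with $\nu=\frac12$.
\end{thm}
\begin{proof}
If the on/off pattern of the units is frozen, the score is a smooth function of $(\w,\x)$. There are finitely many patterns, and the weights and inputs are bounded. So $\|\nabla h\|$ is bounded, and for frozen patterns $\g(\cdot;\xi)$ is $K_1$-Lipschitz on $\W$ with a uniform constant $K_1$. Likewise, every $o_k(\cdot;\x)$ is $K_2$-Lipschitz on $\W$ with a uniform $K_2$, and the loss of a pair is uniformly Lipschitz.

Let $s=\|\w-\w'\|$. Unit $k$ can have different states at $\w$ and $\w'$ only if $|o_k(\w;\x)|\le K_2s$. By (\ref{eq:anti}), the probability that this happens for some unit and some member of the pair is at most $2UAK_2s$. Hence
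\[
\E\|\g(\w;\xi)-\g(\w';\xi)\|\le(K_1+4GUAK_2)\,s,
\]
which is (\ref{eq:L1}). For fixed $\w$, (\ref{eq:anti}) also shows that almost surely no pre-activation vanishes, so the loss is almost surely differentiable at $\w$. Dominated convergence gives $\nabla P(\w)=\E\g(\w;\xi)$. The smoothness of $P$ now follows from (\ref{eq:L1}).
\end{proof}

\textbf{Remark}: Condition (\ref{eq:anti}) holds for every bounded data distribution if independent bounded noise with a bounded density is added to each pre-activation and counted as part of $\x$.

It also holds without noise under two conditions. The first is that both classes have bounded densities. The second is that no frozen pre-activation $\x\mapsto\mathbf a^\top\x+b$ is identically zero for $\w$ in the closure of $\W$. Indeed, compactness then bounds $\|\mathbf a\|+|b|$ from below. So either $\|\mathbf a\|$ is bounded below and the slab $|\mathbf a^\top\x+b|\le t$ has probability $O(t)$, or $|\mathbf a^\top\x+b|$ is bounded below on all inputs. A sum over the patterns gives (\ref{eq:anti}).

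The exponent $\frac12$ cannot be raised. Take $h(w;x)=\mathrm{sigmoid}((w-x)_+)$, with positive examples uniform on $[0,1]$ and negative examples uniform on $[2,3]$. If $0<w<x<w'<1$, then $\g(w;\xi)=0$ while $|\g(w';\xi)|\ge c$ for an absolute $c>0$. Hence $\E|\g(w;\xi)-\g(w';\xi)|^2\ge c^2|w-w'|$.

\end{document}
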